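\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}

\title{\Large The Tamed Subgradient Langevin Algorithm\\ through a Moreau Envelope of the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lytras, Makras and Sabanis bound the Wasserstein-2 error of the tamed subgradient Langevin algorithm (SG-TULA) with stepsize $\lambda$ by $\Ord(\lambda^{1/4})$, plus a term that decays at a dimension-free rate. Their potentials may be non-smooth and non-convex, with superlinear subgradients. We give a short proof that makes no use of the Langevin diffusion. The Moreau envelope of the relative entropy in Wasserstein space contracts at every step of the algorithm, up to a telescoping term and an error $\Ord(\lambda^2)$. The argument covers both versions of the scheme and the whole range of stepsizes, gives explicit constants, and improves the rate to $\lambda^{1/2}$, which is sharp. It recovers the stated dimension dependence at the stepsizes where the original discretisation term stays bounded. Two examples show that this dependence has to be corrected at larger stepsizes.
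\end{abstract}

\section{Introduction, Purpose and Scope}

A Langevin algorithm is usually analysed by comparing it with the diffusion that it discretises. This becomes laborious when the drift is discontinuous, grows superlinearly and comes from a non-convex potential. The diffusion must be constructed, shown to contract, and then tracked by the scheme. Our purpose is to show that the main theorem of Lytras, Makras and Sabanis \cite[Theorem~1]{LMS} requires none of these steps.

The task is to sample from $\pi_\beta\propto e^{-\beta u}$ on $\R^d$. The potential $u$ is semi-convex, it is $\mu$-strongly convex at infinity, and its subgradients grow at most like $|x|^p$. For the iterates $\theta_n^\lambda$ of SG-TULA we prove the following.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (informal).}
\emph{If $\lambda<1/(4\mu)$, then at every iteration $n$,}
\[
W_2\bigl(\pi_\beta,\Law(\theta_n^\lambda)\bigr)\le
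\underbrace{\min\{A\lambda^{1/2},C_D\}}_{\text{bias, at most }2C_E\lambda^{1/4}}
+\underbrace{e\,C_D\,e^{-n\lambda/T_0}}_{\text{transient}}.
\]

Here $C_D$ is the constant of \cite{LMS}, the time $T_0$ is dimension-free, and $A=\Ord((d/\beta)^p)$ for uniform taming. Thus we obtain the theorem of \cite{LMS} with a better rate in $\lambda$; see Table~\ref{tab:rates}. Our formulas for $C_E$ and $T_0$ are not the printed ones. For $C_E$ a change is unavoidable, since the bound with the printed value fails in high dimension. Remarks~\ref{rem:T} and~\ref{rem:E} give the exact comparison.

The proof follows one quantity along the iterates, namely
\begin{equation}\label{eq:Phi}
\Phi(\nu)=\inf_\eta\Bigl\{W_2^2(\nu,\eta)+\frac{2}{\beta\Lambda}H(\eta\,|\,\pi_\beta)\Bigr\},
\end{equation}
where $H$ is relative entropy and $\Lambda$ is a constant exceeding the semi-convexity constant of $u$. This quantity is comparable to $W_2^2(\nu,\pi_\beta)$ and obeys a one-step linear recursion.

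This removes most of the apparatus of \cite{LMS}. We need no well-posedness theory for the diffusion, no identification of its invariant law, no mollification of the drift, no log-Harnack inequality, and no restarted auxiliary processes. The Gr\"onwall argument over the restart window also disappears, and with it a factor that is doubly exponential in $\beta$. What remains is four short lemmas and the recursion. The facts we import are classical statements about entropy, Gaussian convolution and convex duality, and are listed in Appendix~\ref{app:classical}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\hline
\textbf{Work}&\textbf{Smooth}&\textbf{Growth}&\textbf{Convexity}&\textbf{$W_2$ rate}\\
\hline
Majka, Mijatovi\'c and Szpruch \cite{MMS}&yes&linear&at infinity&$\lambda^{1/4}$\\
Fruehwirth and Habring \cite{FH}&no&linear&strong&$\lambda^{1/2}$\\
Johnston et al.\ \cite{JLMS}&no&linear&at infinity&$\lambda^{1/8}$\\
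Lytras, Makras and Sabanis \cite{LMS}&no&superlinear&at infinity&$\lambda^{1/4}$\\
\hline
\textbf{Theorem~\ref{thm:main}}&no&superlinear&at infinity&$\boldsymbol{\lambda^{1/2}}$\\
\hline
\end{tabular}
\caption{The closest earlier results for explicit Langevin schemes.}\label{tab:rates}
\end{table}

\section{Literature Review}

\subsection{Comparison with the Diffusion}

Taming was brought to Langevin sampling in \cite{TULA}. For Lipschitz drifts that are contractive at large distances, \cite{MMS} obtains the rate $\lambda^{1/4}$ in $W_2$ by a mirror coupling. Discontinuous subgradients of linear growth are treated in \cite{JLMS}, at rate $\lambda^{1/8}$. The result of \cite{LMS} adapts the contraction theorem of Wang \cite{Wang} to non-smooth potentials and combines it with a finite-time strong error estimate. We know of no other proof of that result.

\subsection{Sampling as Optimisation}

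The variational problem \eqref{eq:Phi} is that of Jordan, Kinderlehrer and Otto \cite{JKO}. Durmus, Majewski and Miasojedow \cite{DMM} analyse Langevin algorithms for convex, possibly non-smooth, potentials. They split each iteration into a subgradient step for the energy and a heat step for the entropy. Our Lemma~\ref{lem:step} is their argument, with a semi-convex potential and a taming error. An energy-entropy argument also underlies the strongly convex result of \cite{FH}.

In Euclidean optimisation, Davis and Drusvyatskiy \cite{DD} showed that the Moreau envelope is a Lyapunov function for the subgradient method on semi-convex functions. Our contribution is to carry their idea into the framework of \cite{DMM}, where a log-Sobolev inequality turns it into a contraction. The envelope is taken on the space of measures and appears only in the analysis.

\subsection{Functional Inequalities}

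We obtain the log-Sobolev inequality from a strongly convex function at bounded distance from $u$, a strategy also followed in \cite{Ma,LMS}. Under the two-point condition used here, such a function is constructed by Lu \cite[Lemma~3.1]{Lu} for $C^2$ potentials. We include the short proof because our potentials are non-smooth.

Our bound for the envelope by the entropy (Lemma~\ref{lem:env}) is the dual form of the hypercontractivity theorem of Bobkov, Gentil and Ledoux \cite{BGL}, and we claim no novelty for it. Related estimates are used for Wasserstein proximal and variational schemes in \cite{ZC,Dual}.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|X\|_s=(\E|X|^s)^{1/s}$, $\Law(X)$ for the law of $X$, and $\nu(f)=\int f\,d\nu$. The set $\mathcal P_2$ of probability measures on $\R^d$ with finite second moment carries the Wasserstein distance $W_2$. Relative entropy is $H(\nu\,|\,\pi)=\nu(\log\frac{d\nu}{d\pi})$. For $\nu\in\mathcal P_2$ we set $S(\nu)=\nu(\log\frac{d\nu}{dx})\in(-\infty,\infty]$. Both equal $+\infty$ when the density does not exist.

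A probability measure $\pi$ satisfies $\mathrm{LSI}(\rho)$ if
\[
\pi(\phi^2\log\phi^2)\le\frac2\rho\,\pi(|\nabla\phi|^2)\qquad\text{for all }\phi\in C_b^1(\R^d)\text{ with }\pi(\phi^2)=1.
\]
Finally, $Q_tf(x)=\inf_y\{f(y)+|x-y|^2/(2t)\}$ is the Hopf--Lax operator.

\section{The Algorithm}

Fix $\beta>0$ and a measurable selection $h\in\partial u$. Put $g(x)=h(x)-\mu x$, with $\mu$ as in A2 below. The scheme of \cite{LMS} is
\[
\textbf{(SG-TULA):}\qquad
\theta_{n+1}^\lambda=\theta_n^\lambda-\lambda h_\lambda(\theta_n^\lambda)+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad\theta_0^\lambda=\theta_0,
\]
where the $\xi_n$ are standard Gaussian vectors, independent of each other and of $\theta_0$. The drift $h_\lambda$ is one of
\[
h_{\lambda,u}(x)=\mu x+\frac{g(x)}{1+\lambda^{1/2}|g(x)|},\qquad
h_{\lambda,c}(x)=\mu x+\Bigl(\frac{g^{(i)}(x)}{1+\lambda^{1/2}|g^{(i)}(x)|}\Bigr)_{1\le i\le d}.
\]
We treat both together by setting $\kappa=1$ for the uniform version $h_{\lambda,u}$ and $\kappa=d$ for the coordinate-wise version $h_{\lambda,c}$.

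\section{Assumptions \& Consequences}

The hypotheses A1--A5 below are those of \cite{LMS}, except that A4 asks for two moments instead of $2p$.

\begin{assumption}
For some $L\ge0$, the function $u+\frac L2|\cdot|^2$ is convex.
\end{assumption}
\begin{assumption}
For some $\mu>0$ and $R\ge0$, we have $\langle h(x)-h(y),x-y\rangle\ge\mu|x-y|^2$ whenever $|x-y|\ge R$.
\end{assumption}
\begin{assumption}
For some $m,K>0$ and $p\ge1$, we have $|h(x)|\le m+K|x|^p$ on $\R^d$.
\end{assumption}
\begin{assumption}
$\E|\theta_0|^2<\infty$.
\end{assumption}

By A1, for all $x,y$,
\begin{equation}\label{eq:semi}
\langle h(x),y-x\rangle\le u(y)-u(x)+\tfrac L2|y-x|^2,
\qquad
\langle h(x)-h(y),x-y\rangle\ge-L|x-y|^2 .
\end{equation}
Fix $b\ge\max\{m^2/(2\mu),\,mR+(L+\mu/2)R^2\}$. Taking $y=0$ shows that $\langle x,h(x)\rangle$ is at least $\mu|x|^2-m|x|$ for $|x|\ge R$, and at least $-L|x|^2-m|x|$ for $|x|<R$. In both cases
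\begin{equation}\label{eq:diss}
\langle x,h(x)\rangle\ge\tfrac\mu2|x|^2-b .
\end{equation}
The last assumption concerns only the coordinate-wise scheme. As in \cite{LMS}, it is used with the same $\mu$ and $b$.

\begin{assumption}
$x^{(i)}h^{(i)}(x)\ge\frac\mu2|x^{(i)}|^2-b$ for every $x$ and every $i$.
\end{assumption}

\begin{lemma}\label{lem:lsi}
Under A1--A3, with $D=(L+\mu)R^2/2$,
\begin{equation}\label{eq:minor}
u(y)\ge u(x)+\langle h(x),y-x\rangle+\tfrac\mu2|y-x|^2-D\qquad\text{for all }x,y\in\R^d,
\end{equation}
and $\pi_\beta$ satisfies $\mathrm{LSI}(\beta\mu e^{-\beta D})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lsi}.
\end{proof}

In particular, $u$ grows at least quadratically, so $\pi_\beta$ has Gaussian tails. We add a constant to $u$ so that $\min u=0$. Taking for $y$ a minimiser in \eqref{eq:minor} then gives
\begin{equation}\label{eq:energy}
0\le 2u(x)\le|h(x)|^2/\mu+2D .
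\end{equation}

\section{Main Results}

Let $\alpha\in(0,\mu]$ be any number such that $\pi_\beta$ satisfies $\mathrm{LSI}(\alpha\beta)$. By Lemma~\ref{lem:lsi}, the dimension-free value
\[
\alpha=\mu\,e^{-\beta(L+\mu)R^2/2}
\]
is always allowed. Define
\begin{gather*}
\Lambda=L+\alpha,\qquad M_s=\frac4\mu\Bigl(\kappa(1+b)+\frac{d+s-2}{\beta}\Bigr),\qquad M=M_{4p},\\
\Gamma=m+K(2M)^{p/2}+\mu(2M)^{1/2},\qquad A=\Gamma^2\sqrt{3\Lambda/\alpha^3},\\
C_D^2=2\E|\theta_0|^2+2M_2+2+\frac4\mu\Bigl(b+\frac d\beta\Bigr),\qquad
T_0=\frac3\alpha\log\frac{24p\Lambda}{\alpha}.
\end{gather*}

\begin{theorem}\label{thm:main}
Assume A1--A4, and also A5 if the taming is coordinate-wise. Let $0<\lambda<\lambda_0<1/(4\mu)$. For all $n\ge0$,
\begin{equation}\label{eq:main}
W_2\bigl(\pi_\beta,\Law(\theta_n^\lambda)\bigr)\le\min\{A\lambda^{1/2},C_D\}+eC_D\,e^{-n\lambda/T_0}.
\end{equation}
In particular, with $C_E=\frac12\min\{(AC_D)^{1/2},\,A\lambda_0^{1/4}\}$,
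\begin{equation}\label{eq:source}
W_2\bigl(\pi_\beta,\Law(\theta_n^\lambda)\bigr)\le2C_E\lambda^{1/4}+eC_D\,e^{-n\lambda/T_0}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To report orders, write $\bar d=d/\beta$ for uniform taming and $\bar d=d$ for coordinate-wise taming. We follow the conventions of \cite{LMS}: $\bar d$ is large, $\E|\theta_0|^2=\Ord(\bar d)$, and $\alpha$ and the constants in the assumptions are fixed. Then $A=\Ord(\bar d^{\,p})$ and $C_D=\Ord(\bar d^{\,1/2})$. Making each term of \eqref{eq:main} at most $\epsilon/2$ gives the complexity of the scheme.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $W_2(\pi_\beta,\Law(\theta_n^\lambda))\le\epsilon$ as soon as
\[
\lambda\le\frac{\epsilon^2}{4A^2}\qquad\text{and}\qquad n\ge\frac{T_0}{\lambda}\log\frac{2eC_D}{\epsilon}.
\]
\end{corollary}

For $\epsilon\le1$ this is $\Ord(\bar d^{\,2p}\epsilon^{-2})$ iterations up to a logarithm, against $\Ord(\bar d^{\,2p}\epsilon^{-4})$ in \cite{LMS}. Inequality \eqref{eq:source} is the bound of \cite[Theorem~1]{LMS}, with the same $C_D$. The next two remarks compare the other constants.

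\begin{remark}[The time $T_0$]\label{rem:T}
The horizon in \cite{LMS} is also defined through a log-Sobolev constant, and the rate called $C_r$ there is our $\alpha$. That horizon is at least $\alpha^{-1}(1+\frac12\log(1+L/\alpha))$. For the same $\alpha$, our $T_0$ is therefore at most $3\log(24p)$ times as large.

The explicit log-Sobolev constant in \cite{LMS} is derived from strong convexity outside a ball. This does not follow from A2, as $u(x)=x^2+\cos2x$ with $\mu=1$ and $R=4$ shows. Theorem~\ref{thm:main} accepts that constant whenever it is valid, and Lemma~\ref{lem:lsi} supplies one that always is.
\end{remark}

\begin{remark}[The constant $C_E$]\label{rem:E}
The order stated in \cite{LMS} is $C_E=\Ord(\bar d^{\,p/2})$. Our $C_E$ has this order when $\lambda_0=\Ord(\bar d^{\,-2p})$. This is exactly the range in which $\bar d^{\,p/2}\lambda^{1/4}$ stays bounded, and it is the range used for the complexity bound in \cite{LMS}.

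For arbitrary $\lambda_0$ we get $C_E=\Ord(\bar d^{\,p/2+1/4})$. In this generality the stated order is false for both schemes, as Section~\ref{sec:examples} shows. The discrepancy comes from the term $k_3$ in the proof of \cite[Lemma~9]{LMS}, where the bound for $|h_\lambda-h|$ is applied to $|h_\lambda-h|^2$. Our exponent $p/2+1/4$ is optimal for the uniform scheme with $p=1$. We do not claim that it is optimal for every $p$.

Finally, our $C_E$ is polynomial in $1/\alpha$, whereas the printed one contains the factor $e^{5LT_0/2}$.
\end{remark}

\section{Proof Strategy}\label{sec:strategy}

From now on we abbreviate
\[
\pi=\pi_\beta,\qquad\theta_n=\theta_n^\lambda,\qquad\nu_n=\Law(\theta_n),\qquad U_n=\E u(\theta_n),\qquad F=\beta^{-1}H(\cdot\,|\,\pi).
\]
Thus $\Phi(\nu)=\inf_\eta\{W_2^2(\nu,\eta)+\frac2\Lambda F(\eta)\}$, where $\eta$ ranges over the probability measures with $F(\eta)<\infty$.

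\begin{enumerate}
\item Expanding a square and using the heat flow inequality gives, for every such $\eta$ (Lemma~\ref{lem:step}),
\[
W_2^2(\nu_{n+1},\eta)+2\lambda F(\nu_{n+1})\le(1+\lambda\Lambda)W_2^2(\nu_n,\eta)+2\lambda F(\eta)+2\lambda(U_{n+1}-U_n)+\Ord(\lambda^2).
\]
The increment of $U_n$ will telescope, so no continuity of $h$ is needed.

\item For convex potentials one takes $\eta=\pi$. Here we add $\frac2\Lambda F(\eta)$ to both sides and minimise over $\eta$, which gives
\[
\Phi(\nu_{n+1})+2\lambda F(\nu_{n+1})\le(1+\lambda\Lambda)\Phi(\nu_n)+2\lambda(U_{n+1}-U_n)+\Ord(\lambda^2).
\]

\item The log-Sobolev inequality yields $2F\ge(\Lambda+\alpha)\Phi$ (Lemma~\ref{lem:env}). The part $\Lambda\Phi$ offsets the expansion caused by non-convexity, and the part $\alpha\Phi$ produces a contraction (Proposition~\ref{prop:contract}).

\item The $\Ord(\lambda^2)$ term involves moments of order $4p$ (Lemma~\ref{lem:mom}). We condition on $\theta_0$ and start the recursion once these moments have relaxed. Hence A4 suffices.
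\end{enumerate}

\section{Examples}\label{sec:examples}

The two examples justify Remark~\ref{rem:E} and play no part in the proof of Theorem~\ref{thm:main}. In both, $\beta=\mu=L=m=1$, $R=0$ and $b=1/2$.

\subsection{A Gaussian Target}

Let $u(x)=|x|^2$, so that A1--A3 hold with $p=1$ and $K=2$.

\begin{proposition}
For the uniform scheme with $\theta_0=0$, $\lambda<1/4$ and $\lambda\le2/d$,
\[
\limsup_{n\to\infty}W_2(\pi,\nu_n)\ge d\lambda^{1/2}/15 .
\]
\end{proposition}
\begin{proof}
We have $\langle x,h_\lambda(x)\rangle=\varphi(|x|^2)$, where $\varphi(s)=s+s/(1+\sqrt{\lambda s})$ is increasing and concave. By Jensen's inequality, $s_n=\E|\theta_n|^2$ satisfies
\[
s_{n+1}\ge s_n+2\lambda\bigl(d-\varphi(s_n)\bigr).
\]
The sequence is bounded by Lemma~\ref{lem:mom}, so $\bar s=\limsup s_n$ satisfies $\varphi(\bar s)\ge d$. In particular $\bar s\ge d/2$. With $t=\sqrt{\lambda d/2}\le1$, it follows that $d\le\bar s(2+t)/(1+t)$, and so $\bar s\ge\frac d2(1+t/3)$. Since $\pi(|\cdot|^2)=d/2$, we have $W_2(\pi,\nu_n)\ge\sqrt{s_n}-\sqrt{d/2}$. The claim follows from $\sqrt{1+y}\ge1+2y/5$ on $[0,1]$.
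\end{proof}

So for $p=1$ the bias $A\lambda^{1/2}$ has the right order in both $\lambda$ and $d$. The choice $\lambda=1/d$ shows that a bound of the form \eqref{eq:source} with $\lambda_0$ fixed requires $C_E\ge d^{3/4}/30$ for large $d$.

\subsection{A Hinge Penalty}

Let
\[
u(x)=\tfrac12|x|^2+\max\{\ell(x),0\},\qquad\ell(x)=d^{5/9}|x^{(1)}|+\sum_{i\ge2}x^{(i)}-d .
\]
Then $g(x)=t\,(d^{5/9}\sigma,1,\dots,1)$, where $\sigma$ is a subgradient of $|\cdot|$ at $x^{(1)}$ and $t\in[0,1]$. Moreover $t=0$ if $\ell(x)<0$, and $t=1$ if $\ell(x)>0$. Assumptions A1, A2 and A5 follow directly. If $\ell(x)\ge0$, then $d^{4/9}\le2|x|$, so $|g(x)|\le2d^{5/9}\le5|x|^{5/4}$. Thus A3 holds with $p=5/4$ and $K=6$.

\begin{proposition}
Fix $T>0$. For the coordinate-wise scheme with $\theta_0=(\sqrt d,0,\dots,0)$, $\lambda=d^{-3/4}$ and $n=\lceil T/\lambda\rceil$,
\[
\liminf_{d\to\infty}d^{-1/2}W_2(\pi,\nu_n)\ge1-e^{-T}.
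\]
\end{proposition}
\begin{proof}
Let $\psi(x)=d^{-1}\sum_{i\ge2}x^{(i)}$, $X_j=d^{-1/2}\theta_j^{(1)}$ and $Y_j=\psi(\theta_j)$. Then
\[
X_{j+1}=(1-\lambda)X_j-\lambda v_j+\zeta_j,\qquad Y_{j+1}=(1-\lambda)Y_j-\lambda w_j+\zeta_j'.
\]
Here $|v_j|\le(\lambda d)^{-1/2}\to0$ and $w_j\in[0,1]$. The terms $\zeta_j,\zeta'_j$ are independent centred Gaussians of variance at most $2\lambda/d$. By Kolmogorov's maximal inequality, their accumulated contribution tends to zero in probability, uniformly in $j\le n$.

Hence, with probability tending to one, $X_j\ge e^{-T}/2$ and $Y_j\ge-2$ for all $j\le n$. On this event, for large $d$,
\[
\ell(\theta_j)/d=d^{1/18}X_j+Y_j-1>0,
\]
so $w_j=(1-1/d)/(1+\lambda^{1/2})$. Therefore $Y_n\to-(1-e^{-T})$ in probability.

Under the standard Gaussian law, $\ell<0$ with probability tending to one. So the total variation distance between that law and $\pi$ tends to zero, and $\psi\to0$ in $\pi$-probability. Since $\psi$ is $d^{-1/2}$-Lipschitz, the claim follows.
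\end{proof}

The orders stated in \cite{LMS} would give $C_E\lambda^{1/4}=\Ord(d^{7/16})=o(d^{1/2})$ here. The same limit would then be at most $Ce^{-T/T_0}$, with $C$ and $T_0$ independent of $T$. This is impossible for large $T$.

\appendix

\section{Technical Prerequisites}

Throughout the appendices we work under the hypotheses of Theorem~\ref{thm:main}, with the notation of Section~\ref{sec:strategy}.

\subsection{Classical Results}\label{app:classical}

None of the following facts requires a smooth potential.

\begin{itemize}
\item[(F1)] \emph{Perturbed strong convexity} (\cite[Proposition~3.1]{BL} and \cite{HS}). Let $V:\R^d\to\R$ be such that $V-\frac c2|\cdot|^2$ is convex, with $c>0$. Let $\psi$ be bounded and measurable. Then the probability measure proportional to $e^{-V-\psi}$ satisfies $\mathrm{LSI}(ce^{-(\sup\psi-\inf\psi)})$.

\item[(F2)] \emph{Consequences of the log-Sobolev inequality} (\cite[Theorem~2.1 and Section~3]{BGL}; the second is due to \cite{OV}). Let $\pi\in\mathcal P_2$ have a density and satisfy $\mathrm{LSI}(\rho)$. For $f\in C_b(\R^d)$, $a,t>0$ and any probability measure $\eta$,
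\[
\frac1{a+\rho t}\log\pi\bigl(e^{(a+\rho t)Q_tf}\bigr)\le\frac1a\log\pi(e^{af}),
\qquad
W_2^2(\eta,\pi)\le\frac2\rho H(\eta\,|\,\pi).
\]

\item[(F3)] \emph{The heat flow inequality} (\cite{AGS}, in the form of \cite[Lemma~5]{DMM}). Let $\nu,\eta\in\mathcal P_2$ with $S(\eta)<\infty$, and let $\nu'=\nu*\mathcal N(0,2t\,\mathrm I_d)$ with $t>0$. Then
\[
W_2^2(\nu',\eta)\le W_2^2(\nu,\eta)+2t\bigl(S(\eta)-S(\nu')\bigr).
\]

\item[(F4)] \emph{Kantorovich and Gibbs duality} (\cite[Theorem~5.10]{Villani} and \cite[Section~1.4]{DE}). For $\nu,\eta\in\mathcal P_2$, $t>0$ and bounded measurable $\phi$,
\[
\frac{W_2^2(\nu,\eta)}{2t}=\sup_{f\in C_b}\{\nu(Q_tf)-\eta(f)\},
\qquad
\log\pi(e^\phi)=\sup_{\eta'}\{\eta'(\phi)-H(\eta'\,|\,\pi)\},
\]
where $\eta'$ ranges over probability measures. The function $H(\cdot\,|\,\pi)$ is convex and has weakly compact sublevel sets.

\item[(F5)] \emph{The minimax theorem} (\cite[Chapter~6, Section~2]{AE}). Let $J$ be a real function on a product of two convex sets, the first lying in a Hausdorff topological vector space. Suppose that each $J(\cdot,f)$ is convex with compact sublevel sets, and that each $J(\eta,\cdot)$ is concave. Then $\inf_\eta\sup_fJ=\sup_f\inf_\eta J$.
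\end{itemize}

\subsection{Taming Properties}

Let $N(x)=|h(x)|+\mu|x|$. The vector $h_{\lambda,u}(x)$ is a convex combination of $h(x)$ and $\mu x$, in which $\mu x$ has weight at most $\lambda^{1/2}|g(x)|$. The same holds for each coordinate of $h_{\lambda,c}(x)$, with $g^{(i)}$ in place of $g$. Since $|g|\le N$, both versions satisfy
\begin{equation}\label{eq:tame}
|h_\lambda|\le N,\qquad|h_\lambda-h|\le\lambda^{1/2}N^2 .
\end{equation}
By \eqref{eq:diss}, or by A5 in each coordinate, the same convex combinations give
\[
\langle x,h_\lambda(x)\rangle\ge\tfrac\mu2|x|^2-\kappa b.
\]
Also $|h_\lambda(x)-\mu x|^2\le\kappa/\lambda$, so $|h_\lambda(x)|^2\le2\mu^2|x|^2+2\kappa/\lambda$. Expanding the square and using $\lambda\mu\le1/4$, we obtain
\begin{equation}\label{eq:drift}
|x-\lambda h_\lambda(x)|^2\le(1-\lambda\mu/2)|x|^2+2\lambda\kappa(1+b).
\end{equation}

\section{Moments \& One-Step Estimates}

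\begin{lemma}\label{lem:mom}
For every real $s\ge2$ and every $n\ge0$,
\[
\|\theta_n\|_s^2\le e^{-\mu\lambda n/2}\|\theta_0\|_s^2+M_s,
\qquad
\pi(|\cdot|^2)\le\frac2\mu\Bigl(b+\frac d\beta\Bigr)\le\frac{M_s}2 .
\]
\end{lemma}
\begin{proof}
Let $Z\in L^s$ be independent of a standard Gaussian $\xi$, and put $w(t)=\E|Z+\sqrt t\,\xi|^s$. The heat equation and H\"older's inequality give
\[
w'(t)=\tfrac s2(d+s-2)\,\E|Z+\sqrt t\,\xi|^{s-2}\le\tfrac s2(d+s-2)\,w(t)^{1-2/s}.
\]
Hence $\|Z+\sqrt t\,\xi\|_s^2\le\|Z\|_s^2+(d+s-2)t$. Take $Z=\theta_n-\lambda h_\lambda(\theta_n)$ and $t=2\lambda/\beta$. By \eqref{eq:drift} and the triangle inequality in $L^{s/2}$,
\[
\|\theta_{n+1}\|_s^2\le(1-\lambda\mu/2)\|\theta_n\|_s^2+(\lambda\mu/2)M_s .
\]
This proves the first claim.

The density of $\pi$ is locally Lipschitz with Gaussian decay, and $h$ has polynomial growth and equals $\nabla u$ almost everywhere. Integration by parts therefore gives $\int\langle x,h(x)\rangle\,\pi(dx)=d/\beta$. The second claim follows from \eqref{eq:diss}.
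\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta_0$ be deterministic, and put $G_n=\E[N(\theta_n)^2+N(\theta_n)^4/\alpha]$. If $F(\eta)<\infty$, then
\[
W_2^2(\nu_{n+1},\eta)+2\lambda F(\nu_{n+1})\le(1+\lambda\Lambda)W_2^2(\nu_n,\eta)+2\lambda F(\eta)+2\lambda(U_{n+1}-U_n)+\lambda^2G_n .
\]
\end{lemma}
\begin{proof}
By (F2), $\eta\in\mathcal P_2$. On $\mathcal P_2$ we have
\begin{equation}\label{eq:split}
F(\nu)=\nu(u)+\beta^{-1}S(\nu)+\beta^{-1}\log\textstyle\int e^{-\beta u}.
\end{equation}
All terms are finite for $\nu=\eta$, because $u\ge0$ and $S>-\infty$. They are finite for $\nu=\nu_{n+1}$, because this law has a bounded density and moments of all orders.

Let $(X,Y)$ be an optimal coupling of $\nu_n$ and $\eta$. By \eqref{eq:semi}, Young's inequality and \eqref{eq:tame},
\begin{align*}
2\langle h_\lambda(X),Y-X\rangle
&\le2\bigl(u(Y)-u(X)\bigr)+L|Y-X|^2+2|h_\lambda(X)-h(X)|\,|Y-X|\\
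&\le2\bigl(u(Y)-u(X)\bigr)+\Lambda|Y-X|^2+\lambda N(X)^4/\alpha .
\end{align*}
Let $\tilde\nu$ be the law of $X-\lambda h_\lambda(X)$. Expanding $\E|X-\lambda h_\lambda(X)-Y|^2$ gives
\[
W_2^2(\tilde\nu,\eta)\le(1+\lambda\Lambda)W_2^2(\nu_n,\eta)+2\lambda\bigl(\eta(u)-U_n\bigr)+\lambda^2G_n .
\]
Next, (F3) with $t=\lambda/\beta$, together with \eqref{eq:split}, gives
\[
W_2^2(\nu_{n+1},\eta)\le W_2^2(\tilde\nu,\eta)+2\lambda\bigl(F(\eta)-\eta(u)-F(\nu_{n+1})+U_{n+1}\bigr).
\]
Adding the last two inequalities proves the lemma.
\end{proof}

\section{Contraction Estimates}

\begin{lemma}\label{lem:env}
For every $\nu\in\mathcal P_2$,
\[
\textup{(i)}\quad\Phi(\nu)\le W_2^2(\nu,\pi)\le(1+\Lambda/\alpha)\Phi(\nu),
\qquad\quad
\textup{(ii)}\quad(\Lambda+\alpha)\Phi(\nu)\le2F(\nu).
\]
\end{lemma}
\begin{proof}
(i) The choice $\eta=\pi$ gives the first inequality. For the second, (F2) and the Cauchy--Schwarz inequality give, for any $\eta$,
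\[
W_2^2(\nu,\pi)\le\Bigl(W_2(\nu,\eta)+\sqrt{2F(\eta)/\alpha}\Bigr)^2
\le\Bigl(1+\frac\Lambda\alpha\Bigr)\Bigl(W_2^2(\nu,\eta)+\frac2\Lambda F(\eta)\Bigr).
\]

(ii) On $\{F<\infty\}\times C_b(\R^d)$ define
\[
J(\eta,f)=\nu(Q_{1/\Lambda}f)-\eta(f)+F(\eta).
\]
This is convex in $\eta$ with weakly compact sublevel sets. It is concave in $f$, since $Q_{1/\Lambda}f(x)$ is an infimum of affine functions of $f$. By (F4) and (F5),
\[
\frac\Lambda2\Phi(\nu)=\inf_\eta\sup_fJ=\sup_f\inf_\eta J
=\sup_f\Bigl\{\nu(Q_{1/\Lambda}f)-\frac1\beta\log\pi(e^{\beta f})\Bigr\}.
\]
Put $\gamma=\beta(1+\alpha/\Lambda)$. Apply Gibbs duality, and then (F2) with $a=\beta$, $\rho=\alpha\beta$ and $t=1/\Lambda$:
\[
\nu(Q_{1/\Lambda}f)\le\frac1\gamma H(\nu\,|\,\pi)+\frac1\gamma\log\pi\bigl(e^{\gamma Q_{1/\Lambda}f}\bigr)
\le\frac{\Lambda}{\Lambda+\alpha}F(\nu)+\frac1\beta\log\pi(e^{\beta f}).
\]
Thus $\frac\Lambda2\Phi(\nu)\le\frac\Lambda{\Lambda+\alpha}F(\nu)$.
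\end{proof}

\begin{proposition}\label{prop:contract}
Let $\theta_0$ be deterministic and $k\le n$. Let $G\ge0$ satisfy $G_j\le G$ for $k\le j<n$. With $c=1+\lambda\Lambda+\lambda\alpha$ and $q=1-\lambda\alpha/c$,
\[
W_2^2(\nu_n,\pi)\le\Bigl(1+\frac\Lambda\alpha\Bigr)\Bigl(q^{n-k}W_2^2(\nu_k,\pi)+\frac{\lambda G}\alpha+2\lambda U_n\Bigr).
\]
\end{proposition}
\begin{proof}
Add $\frac2\Lambda F(\eta)$ to both sides of Lemma~\ref{lem:step} at step $j$. The left side is then at least $\Phi(\nu_{j+1})+2\lambda F(\nu_{j+1})$, which is at least $c\,\Phi(\nu_{j+1})$ by Lemma~\ref{lem:env}(ii). On the right, the terms involving $\eta$ add up to $(1+\lambda\Lambda)\{W_2^2(\nu_j,\eta)+\frac2\Lambda F(\eta)\}$. Since $1+\lambda\Lambda=qc$, minimising over $\eta$ gives
\[
c\,\Phi(\nu_{j+1})\le qc\,\Phi(\nu_j)+2\lambda(U_{j+1}-U_j)+\lambda^2G .
\]
Put $a_j=c\,\Phi(\nu_j)-2\lambda U_j$. As $U_j\ge0$ and $0<q<1$, we get $a_{j+1}\le qa_j+\lambda^2G$. Therefore
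\[
a_n\le q^{n-k}a_k+\frac{\lambda^2G}{1-q}\le c\Bigl(q^{n-k}\Phi(\nu_k)+\frac{\lambda G}\alpha\Bigr).
\]
Add $2\lambda U_n$, divide by $c\ge1$, and apply Lemma~\ref{lem:env}(i).
\end{proof}

\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{lem:lsi}}\label{app:lsi}
\begin{proof}
Let $r=|y-x|$ and $x_t=x+t(y-x)$. The function $t\mapsto u(x_t)$ is semi-convex, so its subgradient $\langle h(x_t),y-x\rangle$ is its derivative for almost every $t$. Applying \eqref{eq:semi} and A2 to the pair $x_t,x$ gives
\begin{align*}
u(y)-u(x)-\langle h(x),y-x\rangle&=\int_0^1\langle h(x_t)-h(x),y-x\rangle\,dt\\
&\ge\int_0^1tr^2\bigl(\mu-(L+\mu)\mathbf 1_{\{tr<R\}}\bigr)\,dt\ge\frac\mu2r^2-D .
\end{align*}
This is \eqref{eq:minor}. Now set
\[
V(y)=\sup_x\Bigl\{u(x)+\langle h(x),y-x\rangle+\frac\mu2|y-x|^2\Bigr\}.
\]
The choice $x=y$ and \eqref{eq:minor} show that $u\le V\le u+D$. Moreover $V-\frac\mu2|\cdot|^2$ is a supremum of affine functions, hence convex. Apply (F1) to $\beta V$ and $\psi=\beta(u-V)$.
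\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Deterministic initial condition.} Let $\theta_0=x$. We claim that
\begin{equation}\label{eq:point}
W_2^2(\nu_n,\pi)\le A^2\lambda+\frac{12\Lambda}\alpha\bigl(M+|x|^2\bigr)e^{-\alpha\lambda n/3}.
\end{equation}
Put $r_j=e^{-\alpha\lambda j/3}|x|^2$. Since $\alpha\le\mu$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:crude}
\|\theta_j\|_{4p}^2\le r_j+M,\qquad W_2^2(\nu_j,\pi)\le2\E|\theta_j|^2+2\pi(|\cdot|^2)\le2r_j+3M .
\end{equation}
The definitions of the constants give
\begin{equation}\label{eq:const}
\Gamma^2\ge2\mu^2M\ge8\mu(1+b),\qquad D\le b .
\end{equation}

Two cases of \eqref{eq:point} are immediate. If $r_n>M$, then $W_2^2(\nu_n,\pi)\le5r_n$. If $r_n\le M$ and $\lambda\Lambda>1$, then $W_2^2(\nu_n,\pi)\le5M$, whereas $A^2\lambda\ge3\Gamma^4/\mu^3\ge48M$.

So suppose that $r_n\le M$ and $\lambda\Lambda\le1$, and let $k\le n$ be the first index with $r_k\le M$. For $j\ge k$, A3 and \eqref{eq:crude} give $\|N(\theta_j)\|_4\le\Gamma$. Proposition~\ref{prop:contract} therefore applies with $G=\Gamma^2+\Gamma^4/\alpha$. By \eqref{eq:energy} and \eqref{eq:const},
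\[
\frac G\alpha+2U_n\le\frac{\Gamma^4}{\alpha^2}+\frac{\Gamma^2}\alpha+\frac{\Gamma^2}\mu+2b
\le\Bigl(1+\frac18+\frac18+\frac1{32}\Bigr)\frac{\Gamma^4}{\alpha^2}\le\frac{3\Gamma^4}{2\alpha^2}.
\]
Since $c\le3$, we have $q\le e^{-\alpha\lambda/3}$. Either $k=0$ or $r_{k-1}>M$, and $\alpha\lambda\le1/4$, so in both cases $Me^{\alpha\lambda k/3}\le e^{1/12}(M+|x|^2)$. Hence
\[
q^{n-k}W_2^2(\nu_k,\pi)\le5Me^{-\alpha\lambda(n-k)/3}\le6\bigl(M+|x|^2\bigr)e^{-\alpha\lambda n/3}.
\]
As $1+\Lambda/\alpha\le2\Lambda/\alpha$, Proposition~\ref{prop:contract} yields \eqref{eq:point}.

\medskip
\emph{General initial condition.} The map $W_2^2(\cdot,\pi)$ is convex under mixtures, by Kantorovich duality. So \eqref{eq:point} holds with $\E|\theta_0|^2$ in place of $|x|^2$. Since $M\le4pM_2$, we have $M+\E|\theta_0|^2\le2pC_D^2$. With $B=(24p\Lambda/\alpha)^{1/2}$ and $z=Be^{-\alpha\lambda n/6}$, it follows that
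\[
W_2(\nu_n,\pi)\le A\lambda^{1/2}+C_Dz .
\]
Lemma~\ref{lem:mom} with $s=2$ also gives $W_2(\nu_n,\pi)\le C_D$. Together these imply
\[
W_2(\nu_n,\pi)\le\min\{A\lambda^{1/2},C_D\}+C_D\min\{1,z\}.
\]
Because $\log B\ge1$, we have $\min\{1,z\}\le z^{1/\log B}=e\cdot e^{-n\lambda/T_0}$. This proves \eqref{eq:main}. Finally, $\min\{A\lambda^{1/2},C_D\}$ is at most both $(AC_D)^{1/2}\lambda^{1/4}$ and $A\lambda_0^{1/4}\lambda^{1/4}$, which proves \eqref{eq:source}.
\end{proof}

\end{document}
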